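# Detecting degree heterogeneity in the $p_0$ model: an exact test that competes with an oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power of tests of $H_0:\alpha_1=\cdots=\alpha_r$ in the $p_0$ model for directed networks, with all $n$ popularity parameters unknown. The benchmark is the Neyman–Pearson test of an oracle that knows the popularity parameters and the values $\alpha_1,\ldots,\alpha_r$, but not which node has which value. We construct one permutation test, valid at every network size, with the following property. If the oracle's error probabilities tend to zero when an arbitrarily small fixed fraction of the adjacency entries is hidden from it, then the power of our test tends to one. The $\alpha_i$ need not be bounded, sparse or of equal size. We assume that the mean out-degree of the tested nodes is bounded away from zero. We also assume that, in the homogeneous model with that mean degree, edge probabilities stay away from one and each node receives a share $o(1/\log r)$ of their edges. Under these assumptions we give an explicit detectability criterion, which is additive over nodes. We show that the hidden fraction cannot be zero and that the bound on edge probabilities cannot be dropped.

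## 1 Introduction

In most directed networks, some nodes send many more edges than others. The $p_0$ model (Holland and Leinhardt, 1981; Yan, Leng and Zhu, 2016) gives each of $n$ nodes an outgoingness parameter $\alpha_i$ and a popularity parameter $\beta_i$. The off-diagonal entries of the adjacency matrix $A$ are independent, with
$$
\mathbb P(a_{ij}=1)=p_{ij}:=\mu(\alpha_i+\beta_j),\qquad \mu(x)=e^x/(1+e^x).
$$
Nodes $1,\ldots,r$ are homogeneous senders if $H_0:\alpha_1=\cdots=\alpha_r$ holds.

Pan, Wang and Yan (2025) obtained Wilks-type limits for the likelihood ratio test (LRT) of $H_0$, following Yan et al. (2023) in the undirected case. Their theorems describe the null distribution when the density is at least about $n^{-1/6}$, and they examine power by simulation. They observe that the behaviour of the test depends on the whole parameter configuration. This raises two questions. Which configurations can be detected at all? Can one test detect all of them without knowing the popularity parameters?

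Existing answers for networks concern prescribed classes of alternatives. Mukherjee, Mukherjee and Sen (2018) found detection thresholds in an undirected model in which some nodes exceed a known homogeneous baseline by a given amount. Their sharp constants require degrees much larger than $\log n$, and they leave open the case of unknown density. Mukherjee and Sen (2017) treat block models, and Nandy and Bhattacharya (2023) give minimax rates for a fully specified null. For independent observations, sharp boundaries for sparse mixtures are due to Ingster (1997), Donoho and Jin (2004), Cai and Wu (2014), Arias-Castro and Wang (2015), and Ditzhaus and Janssen (2018).

Our benchmark comes from competitive testing (Acharya et al., 2011). The closest result is that of Blanc, Canonne and Waingarten (2025). They test uniformity of a discrete distribution with a polylogarithmic factor more samples than an oracle that knows the alternative up to relabelling. Their null has no nuisance parameters. Their result also allows vanishing expected counts, which we exclude.

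Our contributions are as follows. The second and third require Condition C of Section 2, which bounds the mean degree from below and excludes nearly universal or dominant receivers.

1. We give a test of $H_0$ that keeps its level for every $n$, $r$ and value of the nuisance parameters (Theorem 1).
2. For each fixed $\varepsilon>0$, this one test is consistent whenever the oracle is consistent from a fraction $1-\varepsilon$ of the entries (Theorem 2). This holds configuration by configuration, for fixed or growing $r$, from bounded degrees to dense networks.
3. Detectability is governed by an explicit sum over nodes (Theorem 3).
4. No test has the second property with $\varepsilon=0$, or without the bound on edge probabilities (Theorem 4).

There are two main difficulties. First, a test must detect a small excess in the tail of a degree distribution that depends on $n$ unknown parameters, and the heterogeneous nodes contaminate their estimates. We show that whenever a degree-variance statistic lacks power, the contamination is no larger than the sampling noise. Second, an arbitrary configuration spreads its signal over many scales, and searching over them has a cost. We show that hiding a small fraction of entries costs the oracle more than this at all but boundedly many scales.

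Section 2 states the results and Section 3 discusses their scope. Section 4 proves the theorems. The lemmas are proved in the supplementary section at the end.

## 2 Main results

Let $2\le r\le n$, $S_j=\{1,\ldots,r\}\setminus\{j\}$ and $r_j=|S_j|$. Put
$$
d_i=\sum_{j\ne i}a_{ij},\qquad \hat q_j=\frac1{r_j}\sum_{i\in S_j}a_{ij},\qquad \hat\lambda=\frac1r\sum_{i=1}^r d_i .
$$
The *shuffled matrix* $A^*$ is obtained by permuting the entries $(a_{ij})_{i\in S_j}$ uniformly at random, independently for each column $j$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given $A$. For $l=0,1,2,\ldots$, let $\phi_l(d)=(1-|\sqrt d-l|)_+$.

**Algorithm 1 (the shuffle test at level $\tau$).**

1. Compute
$$U=\sum_{i=1}^r\ \sum_{j\ne k;\ j,k\ne i}(a_{ij}-\hat q_j)(a_{ik}-\hat q_k).$$
2. Compute $N_l=\sum_{i=1}^r\phi_l(d_i)$ and $M_l=\mathbb E^*N_l(A^*)$ for each $l$.
3. With $0/0=0$, set
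$$
T=\max\left\{\frac{U}{\sqrt r\,\hat\lambda},\ \ \max_{l\ge0}\frac{N_l-M_l}{(1+|l-\hat\lambda^{1/2}|)\sqrt{M_l}}\right\}.
$$
4. Reject $H_0$ if $\mathbb P^*\{T(A^*)\ge T(A)\}\le\tau$.

The statistic $U$ is a version of the statistic of Cochran (1950) and of the degree variance of Snijders (1981). The second part of $T$ scans a smoothed histogram of the square-root degrees, in the spirit of higher criticism. Each row of $A^*$ has independent Bernoulli$(\hat q_j)$ entries, so $M_l$ is computed by convolution. No maximum likelihood estimate is needed.

**Theorem 1.** *For all $n$, $r$ and all parameters satisfying $H_0$, the shuffle test rejects with probability at most $\tau$. For every $A$, it rejects if $T\ge5/\sqrt\tau$.*

All power statements below also hold for the conservative rule $T\ge5/\sqrt\tau$, which needs no resampling.

To define the oracle, add independent loops $a_{ii}\sim\mathrm{Bernoulli}(p_{ii})$. Put
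$$
D_i=d_i+a_{ii},\qquad m_i=\mathbb E D_i,\qquad \lambda=\frac1r\sum_{i=1}^r m_i .
$$
Let $\alpha_0$ solve $\sum_{j=1}^n\mu(\alpha_0+\beta_j)=\lambda$. The numbers $q_j=\mu(\alpha_0+\beta_j)$ are the edge probabilities of the homogeneous model with the same mean degree.

The oracle sees each entry of $(a_{ij})_{i\le r,\,j\le n}$, loops included, independently with probability $\rho$. It knows $\beta$ and tests between two simple hypotheses:

- all $r$ rows have parameter $\alpha_0$;
- the rows have parameters $\alpha_1,\ldots,\alpha_r$ in uniformly random order.

Let $R_\rho$ be its smallest sum of error probabilities. If any level-$\tau$ test has power at least $1-\delta$ under every ordering of $\alpha_1,\ldots,\alpha_r$, then $R_1\le\tau+\delta$.

**Condition C$(\kappa,\eta)$.** With $q_{\max}=\max_jq_j$,
$$
\lambda\ge\kappa,\qquad q_{\max}\le1-\kappa,\qquad q_{\max}\log r\le\eta\lambda .
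$$

The condition involves $\alpha_1,\ldots,\alpha_r$ only through $\lambda$. Its last inequality limits the share $q_j/\lambda$ of any one receiver, and is automatic if $\lambda\ge\eta^{-1}\log r$. No lower bound is placed on individual edge probabilities. We call a sequence of models *regular* if it satisfies C$(\kappa,\eta_n)$ with $\kappa$ fixed and $\eta_n\to0$.

**Theorem 2.** *Let $\kappa,\tau,\delta,\varepsilon\in(0,1)$. There is $\eta\in(0,1)$, depending only on these numbers, such that under C$(\kappa,\eta)$ the shuffle test has power at least $1-\delta$ in each of the following cases:*

*(a) $R_{1-\varepsilon}\le\eta$;*

*(b) $R_\eta\le1-\delta$.*

*In particular, along a regular sequence, the power tends to one if $R_{1-\varepsilon}\to0$ for some fixed $\varepsilon>0$.*

Thus, for consistency, knowing $\beta$ and the list of values $\alpha_i$ is worth less than any fixed fraction of the data. Part (b) says that a weak advantage for the oracle becomes high power for the shuffle test at the price of a constant factor.

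Next we describe what is detectable. Define
$$
\psi(a)=\sum_{j=1}^n\log\{1+q_j(e^a-1)\},\qquad J(t)=\sup_a\{at-\psi(a)\},\qquad \zeta(t)=|\sqrt t-\sqrt\lambda| .
$$
Then $2J(D_i)$ is the likelihood ratio statistic for $\alpha_i=\alpha_0$ based on row $i$, with $\beta$ known. Put
$$
u_i=\frac{m_i-\lambda}{\sqrt\lambda},\qquad W=\sum_{i=1}^r u_i^2,\qquad O=\{i\le r:|u_i|>1\},
$$
$$
g_\varepsilon(t)=\frac{e^{J(t)/2-\varepsilon\zeta(t)^2}}{\sqrt r},\qquad
Z_\varepsilon=\frac W{\sqrt r}+\sum_{i\in O}g_\varepsilon(D_i),\qquad
H=\frac W{\sqrt r}+\sum_{i\in O}\mathbb E\min\{g_0(D_i),1\}.
$$

**Theorem 3.** *Let $\kappa,\tau,\delta\in(0,1)$ and $0<\varepsilon<1/8$.*

*(a) There are $K\ge1$ and $\eta>0$ such that, under C$(\kappa,\eta)$, if the shuffle test accepts with probability at least $\delta$, then $\mathbb P(Z_\varepsilon\le K)\ge\delta/4$.*

*(b) For every $K\ge1$ there is $\eta>0$ such that, under C$(\kappa,\eta)$, if $\mathbb P(Z_\varepsilon\le K)\ge\delta$, then $R_{1-8\varepsilon}>\eta$.*

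*(c) Consider a regular sequence with $r\to\infty$, and fix $\gamma>0$. If $H\ge r^\gamma$, the power of the shuffle test tends to one. If $H\le r^{-\gamma}$, then $R_1\to1$.*

Part (c) gives the detection boundary for arbitrary configurations, up to a factor $r^{o(1)}$ in $H$, with no entries hidden.

**Remark 1.** For orientation only, replace $D_i$ by a normal variable and $J$ by its quadratic approximation. A node shifted by $\sqrt{2y\log r}$ standard deviations then adds about $r^{y-1/2}$ to $H$ if $y\le1/4$, and about $r^{-(1-\sqrt y)^2}$ if $1/4\le y\le1$. For equal shifts this is the Ingster–Donoho–Jin boundary. The proofs do not use this approximation.

**Remark 2.** The results of Pan, Wang and Yan (2025) imply that the LRT misses detectable alternatives. Let $r=\lfloor n/2\rfloor$ and $\alpha_1=y/\sqrt n$, with all other parameters zero and $\log n\ll y^2\ll\sqrt n$. Since $J\ge\zeta^2$ (Lemma 3), we have $Z_\varepsilon\to\infty$ in probability, so the shuffle test is consistent.

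Let $\tilde\beta$ be the estimate obtained with $\alpha_1,\ldots,\alpha_r$ fixed at their true values. By concavity, the LRT statistic for $H_0$ exceeds the statistic for this true specified null by at most $2\alpha_1\{d_1-\sum_{j\ne1}\mu(\tilde\beta_j)\}$. Their bound $\|\tilde\beta\|_\infty=O_p(\sqrt{\log n/n})$ makes this $O_p(y^2)=o_p(\sqrt r)$. By their Theorem 2, the normally calibrated LRT has power at most $\tau+o(1)$.

The last theorem shows that two restrictions in Theorem 2 are needed.

**Theorem 4.** *Let $r=n$, and take any sequence of level-$\tau$ tests of $H_0$.*

*(a) There is a regular sequence with $q_j\equiv1/2$ along which $R_1\to0$, while the tests have power at most $\tau+o(1)$.*

*(b) For even $n$, there is a sequence with $\lambda=n/2$ and $q_{\max}\to1$ along which $R_\rho\to0$ for every fixed $\rho>0$, while the tests have power at most $\tau+o(1)$.*

Transposing $A$ gives the corresponding results for $H_0:\beta_1=\cdots=\beta_r$.

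## 3 Discussion

Under Condition C, small departures from homogeneity matter only through their total variance $W$. Larger departures matter through the square roots of the nodewise likelihood ratios. One exact test captures both kinds.

Theorem 2(a) compares tests at the level of vanishing error probabilities. It does not say that their power functions agree. Our constants are not optimized, and we report no simulations. We do not treat vanishing mean degree, and we do not know whether the last inequality of Condition C is necessary. The proofs use independence between rows, so they do not cover reciprocity or undirected graphs.

## 4 Appendix

Shift the parameters so that $\alpha_0=0$. Constants $C$ and $c$ may change from line to line. They depend only on $\kappa,\tau,\delta,\varepsilon$ and, in Section 4.3, on $K$. The number $\eta$ is chosen last, as small as needed. Put
$$
\theta=q_{\max}/\lambda,\qquad v_j=q_j(1-q_j),\qquad v=\sum_jv_j,\qquad w_l=1+|l-\sqrt\lambda|,
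$$
$$
\xi_{ij}=p_{ij}-q_j,\qquad x_i=m_i-\lambda,\qquad B=\{1,\ldots,r\}\setminus O .
$$
Then $\kappa q_j\le v_j\le q_j$ and $\sum_ix_i=0$. Let $I_l$ be the set of integers $k$ with $l\le\sqrt k<l+1$.

Call $t\ge0$ *moderate* if $t-\lambda\le\kappa/(2\theta)$. A moderate $t$ is less than $n$, since $n-\lambda\ge\kappa n\ge\kappa/\theta$. For each fixed $C$ and small $\eta$,
$$
\zeta(t)^2\le C\log r\quad\Longrightarrow\quad t\text{ is moderate}. \tag{1}
$$
Indeed, $\theta\lambda\le1$ gives $\theta(t-\lambda)\le2\theta\sqrt\lambda\,\zeta(t)+\theta\zeta(t)^2\le2\sqrt{C\eta}+C\eta$.

Let $P_a$ be the law of a row $X\in\{0,1\}^n$ with independent Bernoulli$(\mu(a+\beta_j))$ entries. Write $Q=P_0$, $D=\sum_jX_j$ and $L_a(D)=dP_a/dQ=e^{aD-\psi(a)}$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the null law. The Euclidean norm is $\|\cdot\|_2$.

A product law with probabilities $q_j+\xi_j$ has density $\prod_j\{1+\xi_j(X_j-q_j)/v_j\}$. Expanding the product gives an orthogonal decomposition $1+\ell+\ell'$, where
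$$
\ell=\sum_j\frac{\xi_j(X_j-q_j)}{v_j},\qquad \|\ell\|^2=\sigma^2:=\sum_j\frac{\xi_j^2}{v_j},\qquad \|\ell'\|^2\le e^{\sigma^2}-1-\sigma^2. \tag{2}
$$

### 4.1 Proof of Theorem 1

**Lemma 1.** *Let $A$ have independent Bernoulli entries with arbitrary probabilities in $[0,1]$, and let $f_i$ be a function of row $i$ of $A^*$. Then $\operatorname{Var}(\sum_{i\le r}f_i)\le2\sum_{i\le r}\operatorname{Var}(f_i)$. In particular, this holds conditionally on $A$.*

*Proof of Theorem 1.* Under $H_0$, the entries $(a_{ij})_{i\in S_j}$ are identically distributed. Given the $\hat q_j$, the first $r$ rows of $A$ are therefore distributed as those of $A^*$. This proves the level.

Shuffling does not change $\hat q_j$, $\hat\lambda$ or $M_l$. Since $\sum_j\hat q_j\le2\hat\lambda$, each row's term in $U(A^*)$ has conditional mean zero and variance at most $8\hat\lambda^2$. Lemma 1 gives $\operatorname{Var}^*U\le16r\hat\lambda^2$ and $\operatorname{Var}^*N_l\le2M_l$. By Chebyshev's inequality,
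$$
\mathbb P^*\{T(A^*)\ge t\}\le\frac{16+2\pi^2/3}{t^2}\le\frac{25}{t^2}\qquad(t>0). \qquad\square
$$

### 4.2 Proof of Theorem 3(a)

We need three lemmas, each under C$(\kappa,\eta)$ with $\eta$ small.

**Lemma 2.** *For $a\in\mathbb R$, let $\xi_j=\mu(a+\beta_j)-q_j$ and $x=\sum_j\xi_j$. Then $\sum_j\xi_j^2\le\theta x^2/\kappa$. If $\lambda+x$ is moderate, then*
$$
|e^a-1|\le\frac{2|x|}{\kappa\lambda},\qquad |\xi_j|\le\frac{Cq_j|x|}\lambda,\qquad \Big|\xi_j-\frac{v_jx}v\Big|\le\frac{Cq_jx^2}{\lambda^2}.
$$

**Lemma 3.** *(a) We have $J\ge\zeta^2$. Any sum $Y$ of independent Bernoulli variables satisfies $\mathbb P(|\sqrt Y-\sqrt{\mathbb EY}|\ge y)\le2e^{-y^2}$ for $y\ge0$.*

*(b) If $t,t'$ are moderate and $|\sqrt t-\sqrt{t'}|\le6$, then $|J(t)-J(t')|\le C\{1+\zeta(t)\}^{3/2}$.*

**Lemma 4.** *With $e_i=L_{\alpha_i}-1$, we have $|O|\le W$, $\sum_{i\in B}\|e_i\|^2\le CW$ and $\|\sum_{i\in B}e_i\|\le CW$.*

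*Proof of Theorem 3(a).* By Theorem 1, $\mathbb P(T<5/\sqrt\tau)\ge\delta$. Since $|\mathbb E\hat\lambda-\lambda|\le1$ and $\operatorname{Var}\hat\lambda\le\lambda$, we have $\mathbb E\zeta(\hat\lambda)^2\le1+1/\kappa$. Hence, with probability at least $3\delta/4$,
$$
U\le C\sqrt r\,\lambda\qquad\text{and}\qquad N_l\le M_l+Cw_l\sqrt{M_l}\quad\text{for all }l. \tag{3}
$$
We will use Chebyshev's inequality in the form
$$
\mathbb P(Y\le y)\ge\delta/2\quad\Longrightarrow\quad \mathbb EY\le y+C\sqrt{\operatorname{Var}Y}. \tag{4}
$$

**Step 1. We show that $W\le C\sqrt r$.** Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ onto the zero-sum vectors. Let $\Pi_j$ project onto the zero-sum vectors supported on $S_j$. Writing $a_{\cdot j}=(a_{ij})_{i\le r}$, we have
$$U=\sum_{j\ne k}(\Pi_ja_{\cdot j})^\top(\Pi_ka_{\cdot k}).$$
The vectors $\Pi_ja_{\cdot j}$ are independent, with means $\mathbf y_j=\Pi_j\xi_{\cdot j}$ and covariances $\Sigma_j\preceq I$. Put $\mathbf y=\sum_j\mathbf y_j$ and $\mathbf x=(x_i)_{i\le r}$. Lemma 2 gives
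$$\sum_j\|\mathbf y_j\|_2^2\le\sum_{i,j}\xi_{ij}^2\le\theta\|\mathbf x\|_2^2/\kappa .$$

For $j>r$ we have $\Pi_j=\Pi$. For $j\le r$, the matrix $\Pi-\Pi_j$ projects onto the $j$th column of $\Pi$, whose squared norm is at least $1/2$. Since $\Pi\mathbf x=\mathbf x$, it follows that $\mathbf x-\mathbf y=\Pi\mathbf b$ for a vector with $b_j^2\le2\|\xi_{\cdot j}\|_2^2$. Thus $\|\mathbf x-\mathbf y\|_2^2\le2\theta\|\mathbf x\|_2^2/\kappa$. For small $\eta$,
$$
\mathbb EU=\|\mathbf y\|_2^2-\sum_j\|\mathbf y_j\|_2^2\ge\|\mathbf x\|_2^2/2 .
$$

Let $\bar q_j=\mathbb E\hat q_j$, so that $\sum_j\bar q_j\le2\lambda$. If $\mathbf z\in\mathbb R^r$ has average $\bar z_j$ over $S_j$, then
$$
\mathbf z^\top\Sigma_j\mathbf z\le\sum_{i\in S_j}p_{ij}(z_i-\bar z_j)^2\le2\sum_ip_{ij}z_i^2+2\bar q_j\|\mathbf z\|_2^2 .
$$
Hence $\sum_j\Sigma_j\preceq\operatorname{diag}(6\lambda+2x_i)$, and
$$
\operatorname{Var}U=4\sum_j(\mathbf y-\mathbf y_j)^\top\Sigma_j(\mathbf y-\mathbf y_j)+2\sum_{j\ne k}\operatorname{tr}(\Sigma_j\Sigma_k)\le C\big(\lambda\|\mathbf x\|_2^2+\|\mathbf x\|_2^3+r\lambda^2\big).
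$$
Now (3) and (4) give $\|\mathbf x\|_2^2\le C(\sqrt r\lambda+\sqrt\lambda\|\mathbf x\|_2+\|\mathbf x\|_2^{3/2})$. As $\lambda\ge\kappa$, we conclude that $W=\|\mathbf x\|_2^2/\lambda\le C\sqrt r$.

**Step 2. We show that every $m_i$ is moderate.** Let $\bar M_l=\mathbb EM_l$. By (3) and Markov's inequality, there is $c_0>0$ such that every set $\mathcal L$ of indices satisfies
$$
\sum_{l\in\mathcal L}w_l^2\bar M_l\le c_0\quad\Longrightarrow\quad \mathbb P(N_l<1/2\text{ for all }l\in\mathcal L)\ge\delta/2 . \tag{5}
$$
On this event, no $\sqrt{d_i}$ with $i\le r$ has a nearest integer in $\mathcal L$.

Unconditionally, row $i$ of $A^*$ has independent Bernoulli$(\bar q_j)$ entries for $j\ne i$. The difference between $\bar q_j$ and $r^{-1}\sum_{i\le r}p_{ij}$ is at most $1/r$ for $j\le r$, and zero otherwise. So the expected row sum is within $2$ of $\lambda$, and Lemma 3(a) gives $\bar M_l\le Cre^{-w_l^2/2}$.

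Therefore (5) applies to $\mathcal L=\{l:w_l^2\ge C_1\log r\}$ when $C_1$ is large. Since $0\le\sqrt{D_i}-\sqrt{d_i}\le1$, we get $\mathbb P\{\zeta(D_i)^2\le C\log r\}\ge\delta/2$. Lemma 3(a) then gives $\zeta(m_i)^2\le C\log r$, and (1) applies.

**Step 3. We bound the contribution of $O$ to each bin.** By Steps 1 and 2, Lemma 2 and $\sum_ix_i=0$,
$$
\Big|\sum_{i\le r}\xi_{ij}\Big|\le\frac{Cq_j\sqrt r}\lambda,\qquad |\xi_{jj}|\le\frac{Cq_jr^{1/4}}{\sqrt\lambda}\quad(j\le r).
$$
Hence $|\bar q_j-q_j|\le Cq_j/\sqrt{r\lambda}$. By (2), the product law $\bar Q$ with probabilities $\bar q_j$ satisfies $\|d\bar Q/dQ-1\|^2\le C/r$.

Fix $l$, and let $f=\phi_l(D)$ and $f_i=\phi_l(D-X_i)$. These functions vanish off the event $\{|\sqrt D-l|\le2\}$. Denote its $Q$-probability by $\nu_l$. Since $\bar M_l=\sum_{i\le r}\mathbb E_{\bar Q}f_i$, the Cauchy–Schwarz inequality gives
$$
\Big|\bar M_l-\sum_{i\le r}\mathbb E_Qf_i\Big|\le C\sqrt{r\nu_l},\qquad \bar M_l\le r\nu_l+C\sqrt{r\nu_l}. \tag{6}
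$$
At most $D$ of the differences $f_i-f$ are nonzero, and each is at most $D^{-1/2}$ in absolute value. So $\sum_i\|f_i-f\|^2\le\nu_l$. Also $\sum_{i\in O}\mathbb E_Qf_i\le C\sqrt r\,\nu_l$. Lemma 4 and (6) now give
$$
\sum_{i\in B}\mathbb E\phi_l(d_i)=\sum_{i\in B}\mathbb E_Qf_i+\Big\langle f,\sum_{i\in B}e_i\Big\rangle+\sum_{i\in B}\langle f_i-f,e_i\rangle\ge\bar M_l-C\sqrt{r\nu_l}. \tag{7}
$$

By Lemma 1, $\operatorname{Var}M_l\le\operatorname{Var}N_l(A^*)\le2\bar M_l$. Together with (3), this shows that
$$N_l\le\bar M_l+Cw_l(\bar M_l^{1/2}+1)$$
with probability at least $\delta/2$. The rows of $A$ are independent, so $\operatorname{Var}N_l\le\mathbb EN_l$. By (4), the same bound holds for $\mathbb EN_l$ with a larger constant. Subtracting (7) and using (6), we obtain
$$
\sum_{i\in O}\mathbb E\phi_l(d_i)\le Cw_l(\sqrt{r\nu_l}+1). \tag{8}
$$

**Step 4. We bound $Z_\varepsilon$.** Let $J_l=\inf\{J(t):|\sqrt t-l|\le3\}$. Chernoff's bound gives $\nu_{l'}\le e^{-J_l}$ when $|l'-l|\le1$. For a small constant $c_1$, call $l$ *outer* if $re^{-J_l}\le c_1w_l^{-8}$, and *inner* otherwise.

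Let $\mathcal L$ consist of the indices within distance one of an outer index. By (6), $\bar M_l\le C\sqrt{c_1}\,w_l^{-4}$ on $\mathcal L$, so (5) applies. If $D_i\in I_l$, then $\sqrt{d_i}\in[l-1,l+1]$. Thus, with probability at least $\delta/2$, every $D_i$ with $i\le r$ lies in a cell $I_l$ with $l$ inner.

Let $l$ be inner. Since $J_l\ge(w_l-4)_+^2$, we have $w_l^2\le C\log r$. By (1) and Lemma 3(b),
$$
g_\varepsilon(k)\le r^{-1/2}\exp\{J_l/2-\varepsilon w_l^2+Cw_l^{3/2}\}\qquad(k\in I_l).
$$
Moreover, $\sum_{|l'-l|\le1}\phi_{l'}(d_i)=1$ when $D_i\in I_l$. So (8) and the definition of an inner index give
$$\sum_{i\in O}\mathbb P(D_i\in I_l)\le Cw_l^5\sqrt r\,e^{-J_l/2}.$$
Multiplying the two bounds and summing,
$$
\mathbb E\sum_{i\in O}\ \sum_{l\text{ inner}}g_\varepsilon(D_i)1\{D_i\in I_l\}\le C\sum_{l\ge0}w_l^5e^{-\varepsilon w_l^2+Cw_l^{3/2}}\le C .
$$
Markov's inequality and Step 1 give $\mathbb P(Z_\varepsilon\le K)\ge\delta/2-\delta/4$ for a large constant $K$. $\square$

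### 4.3 Proofs of Theorem 3(b) and (c)

We use a truncated second moment argument. For a function $f$ of a row, let $\mathcal Ef$ be its conditional $Q$-expectation given the positions and values of the revealed entries. If $f$ is the density of a row, then $\mathcal Ef$ is the density of what the oracle sees of it.

Part (b) of the next lemma is a small-set expansion bound of the kind usually derived from hypercontractivity (O'Donnell, 2014). Its constant does not deteriorate when the $q_j$ are small.

**Lemma 5.** *(a) For every moderate integer $k$ and every $a\in\mathbb R$,*
$$
L_a(k)\le e^{J(k)+C\{1+\zeta(k)\}^{3/2}}\,P_a(|\sqrt D-\sqrt k|\le2).
$$
*(b) Suppose each entry is hidden with probability $\varepsilon'\in[0,1]$. Let $I$ be a closed interval whose point nearest to $\lambda$ is $t\in(0,n)$. Then*
$$\|\mathcal E1\{D\in I\}\|^2\le e^{-J(t)-\varepsilon'\zeta(t)^2/2}.$$

Second moments of permutation mixtures are permanents; see Han and Niles-Weed (2024) for a systematic treatment. Two simple bounds suffice here.

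**Lemma 6.** *Let $Y_1,\ldots,Y_N$ be independent with a common law on a finite set, and let $h_1,\ldots,h_N$ be probability densities with respect to that law. Put $\Lambda=(N!)^{-1}\sum_\pi\prod_ih_{\pi(i)}(Y_i)$.*

*(a) We have*
$$\log\mathbb E\Lambda^2\le \frac1N\Big\|\sum_i(h_i-1)\Big\|^2+\frac1{2N}\Big(\sum_i\|h_i-1\|^2\Big)^2 .$$

*(b) If $h_i=1$ for all $i$ outside a set $O$, then $\log\mathbb E\Lambda^2\le(e/N)\|\sum_{i\in O}h_i\|^2$.*

*Proof of Theorem 3(b) and (c).* In Steps 1 and 2 we allow $0\le\varepsilon<1/8$. Entries are hidden with probability $8\varepsilon$. Put
$$
\mathcal K=\{k\in\{0,\ldots,n\}:g_\varepsilon(k)\le K\},\qquad V=\sum_{i\in O}\mathbb E\min\{g_\varepsilon(D_i),K\},\qquad p_*=\prod_{i\in O}\mathbb P(D_i\in\mathcal K).
$$

**Step 1. We bound the truncated densities.** Let $k\in\mathcal K\cap I_l$. Since $J\ge\zeta^2$, we have $w_l^2\le C\log r$. By (1), every $t$ with $|\sqrt t-\sqrt k|\le2$ is moderate. For these $t$, Lemma 3(b) gives $\min\{g_\varepsilon(t),K\}\ge g_\varepsilon(k)e^{-Cw_l^{3/2}}$. Hence
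$$
\sum_{i\in O}\mathbb P(|\sqrt{D_i}-\sqrt k|\le2)\le Ve^{Cw_l^{3/2}}/g_\varepsilon(k).
$$
By Lemma 5(a),
$$
\sum_{i\in O}L_{\alpha_i}(k)\le V\sqrt r\exp\{J(k)/2+\varepsilon w_l^2+Cw_l^{3/2}\}.
$$
Lemma 5(b) for $[l^2,(l+1)^2]$, together with Lemma 3(b), gives
$$
\|\mathcal E1\{D\in I_l\}\|\le\exp\{-J(k)/2-2\varepsilon w_l^2+Cw_l^{3/2}\}.
$$
Suppose $p_*>0$, and for $i\in O$ let $h_i=\mathcal E(L_{\alpha_i}1\{D\in\mathcal K\})/\mathbb P(D_i\in\mathcal K)$. Positivity of $\mathcal E$ and the triangle inequality yield
$$
\Big\|\sum_{i\in O}h_i\Big\|\le\frac{V\sqrt r}{p_*}\sum_{l:\,w_l^2\le C\log r}e^{-\varepsilon w_l^2+Cw_l^{3/2}}. \tag{9}
$$

**Step 2. We pass from the alternative to the null in two stages.** Let $\mathbf Q$ and $\mathbf P$ be the oracle's null and alternative. Let $\mathbf P'$ be $\mathbf P$ conditioned on the event that all rows carrying parameters from $O$ have their full sums in $\mathcal K$. This event has probability $p_*$ under every ordering, so the ordering remains uniform. Obtain $\mathbf P''$ from $\mathbf P'$ by replacing the parameters from $B$ with zero.

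By Lemma 6(b), the second moment of $d\mathbf P''/d\mathbf Q$ is at most $e^{\Delta_1}$, where
$$\Delta_1=\frac er\Big\|\sum_{i\in O}h_i\Big\|^2 .$$
To compare $\mathbf P'$ with $\mathbf P''$, reveal all entries and the positions of the parameters from $O$. This can only increase the second moment of the likelihood ratio. That ratio then involves only the other $|B|$ rows. By Lemmas 4 and 6(a), the second moment of $d\mathbf P'/d\mathbf P''$ is at most $e^{\Delta_2}$, where $\Delta_2=CW^2/|B|$. If $B$ is empty, take $\Delta_2=0$.

**Step 3. We prove (b).** The assumption gives $W\le K\sqrt r$ and $p_*\ge\delta$. It also gives
$$\prod_{i\in O}\mathbb Ee^{-g_\varepsilon(D_i)/K}\ge\delta/e .$$
Since $e^{-y}\le1-\min(y,1)/2$ for $y\ge0$, we get $V\le2K\log(e/\delta)$. As $\varepsilon>0$, the sum in (9) is bounded, so $\Delta_1\le C$. Either $|B|\ge r/2$, or $r\le2|O|\le2K\sqrt r$ and $r$ is bounded. In both cases $\Delta_2\le C$.

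For any test $\varphi$, two applications of the Cauchy–Schwarz inequality give
$$\mathbf P'\varphi\le C(\mathbf P''\varphi)^{1/2}\le C(\mathbf Q\varphi)^{1/4}.$$
So either $\mathbf Q\varphi\ge c$, or $\mathbf P'\varphi\le1/2$ and $\mathbf P(1-\varphi)\ge\delta/2$. Thus $R_{1-8\varepsilon}\ge\min(c,\delta/2)$.

**Step 4. We prove (c).** Suppose $H\le r^{-\gamma}$, and take $\varepsilon=0$ and $K=1$. Then $V\le r^{-\gamma}$, $p_*\ge1-V$ and $W=o(\sqrt r)$. The sum in (9) is at most $\exp\{C(\log r)^{3/4}\}=r^{o(1)}$. Hence $\Delta_1,\Delta_2\to0$. Consecutive laws among $\mathbf P,\mathbf P',\mathbf P'',\mathbf Q$ are therefore at total variation distance $o(1)$, and $R_1\to1$.

Suppose $H\ge r^\gamma$, and fix $0<\varepsilon<\min(\gamma/2,1/8)$. If $\zeta(k)^2>2\log r$, then $g_\varepsilon(k)\ge1$. So for every $k$,
$$\min\{g_\varepsilon(k),1\}\ge r^{-2\varepsilon}\min\{g_0(k),1\}.$$
The variable $W/\sqrt r+\sum_{i\in O}\min\{g_\varepsilon(D_i),1\}$ has mean at least $r^{\gamma-2\varepsilon}$ and variance at most its mean. Hence $Z_\varepsilon\to\infty$ in probability, and part (a) applies. $\square$

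### 4.4 Proof of Theorem 2

(a) If the power is below $1-\delta$, Theorem 3(a) gives $\mathbb P(Z_{\varepsilon/8}\le K)\ge\delta/4$. Theorem 3(b) then gives $R_{1-\varepsilon}>\eta$ for small $\eta$.

(b) By part (a) with $\varepsilon=1/2$, it suffices to show that, for $\rho\le1/2$,
$$R_\rho\le1-\delta\quad\Longrightarrow\quad R_{1/2}\le16\rho/\delta^2 .$$
Let $\varphi$ be the likelihood ratio test attaining $R_\rho$. It is invariant under row permutations, so it has the same power under every ordering.

Let $G=\lfloor1/(2\rho)\rfloor$. Assign each entry independently to one of $G$ classes, with probability $\rho$ each, or to no class. The classes and their entries can be generated from data revealed with probability $1/2$. Let $\varphi_g$ be $\varphi$ applied to class $g$.

Fix the null or an ordering. Given the assignment, the $\varphi_g$ are independent, and the conditional mean of $\varphi_g$ depends only on which entries are in class $g$. For one entry, the indicators of two different classes have correlation $-\rho/(1-\rho)$. Expanding the conditional means in products of standardized indicators gives
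$$|\operatorname{Cov}(\varphi_g,\varphi_{g'})|\le\frac{\rho}{4(1-\rho)}\le\rho\qquad(g\ne g').$$
The average of the $\varphi_g$ thus has variance at most $1/(4G)+\rho\le2\rho$. Its null and alternative means differ by at least $\delta$. Thresholding at their midpoint proves the claim. $\square$

### 4.5 Proof of Theorem 4

For any $N\times N$ array $(b_{ik})$ and a uniform permutation $\pi$,
$$
\mathbb E\prod_{i=1}^N(1+b_{i\pi(i)})=\sum_{s=0}^N\frac{(N-s)!}{N!\,s!}\ {\sum}^{*}\,b_{i_1k_1}\cdots b_{i_sk_s}, \tag{10}
$$
where ${\sum}^*$ runs over distinct $i_1,\ldots,i_s$ and distinct $k_1,\ldots,k_s$. Also, $(N-s)!/N!\le(e/N)^s$.

(a) We use many nearly orthogonal alternatives, as in Janssen (2000). Let $\beta=0$ and fix a large number $F$. For $y\ge1$, define $\gamma_y>0$ by $4\gamma_y^2\{\cosh(y^2)-1\}=F$. Configuration $y$ has $\lfloor\gamma_y\sqrt n\rfloor$ parameters equal to $a$, as many equal to $-a$, and the rest zero, where $\tanh(a/2)=y/\sqrt n$. Then $q_j=1/2$. For two configurations,
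$$\langle L_a,L_{\pm a'}\rangle=(1\pm yy'/n)^n\to e^{\pm yy'}.$$

Consider the statistic $\sum_i\{(L_a+L_{-a})(D_i)/2-1\}$. Under the null and under every ordering, its variance is asymptotic to $n\{\cosh(y^2)-1\}$, since the nonnull rows contribute $O(\sqrt n)$. Its mean shifts by $\sqrt F+o(1)$ standard deviations. Hence $R_1\le9/F$ for large $n$.

Let $\Lambda_y$ be the oracle's likelihood ratio. Then $\mathbb E_0\Lambda_y\Lambda_{y'}$ has the form (10), with bounded $b_{ik}$ supported on $O(\sqrt n)$ rows and columns. Moreover,
$$
\frac1n\sum_{i,k}b_{ik}\to b(y,y'):=4\gamma_y\gamma_{y'}\{\cosh(yy')-1\}\le CFe^{-(y-y')^2/2}.
$$
The $s$th term of (10) tends to $b(y,y')^s/s!$, and it is dominated by $C_2^s/s!$ for some $C_2$ independent of $n$. So $\mathbb E_0\Lambda_y\Lambda_{y'}\to e^{b(y,y')}$, with $b(y,y)=F$.

Choose $y_1,\ldots,y_G$ so far apart that $b(y_g,y_{g'})\le1/G$ for $g\ne g'$. The average $\bar\Lambda$ of the $\Lambda_{y_g}$ satisfies
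$$\lim_n\mathbb E_0(\bar\Lambda-1)^2\le e^F/G+e^{1/G}-1<F^{-2}$$
when $G$ is large. For large $n$, the given test therefore has power at most $\tau+1/F$ at some ordering of some configuration. Now let $F\to\infty$ slowly.

(b) Let half of the $\alpha_i$ equal $1$ and half equal $-1$. Let half of the $\beta_j$ equal $b$ and half equal $-b$, where $\mu(-b)=n^{-7/4}$. By symmetry, $\lambda=n/2$ and $\alpha_0=0$.

Count the revealed ones in columns with $\beta_j<0$ and the revealed zeros in the other columns. This count has mean $\rho n^{1/4}$ under the null and $(\cosh1+o(1))\rho n^{1/4}$ under every ordering. Its variance is at most its mean, so $R_\rho\to0$.

The given tests must also keep their level under the homogeneous model with probabilities $q_j'=\{\mu(\beta_j+1)+\mu(\beta_j-1)\}/2$. Apply (2) relative to that model. Each row has $\sigma^2=O(n^{-3/4})$, and the linear terms sum to zero. Lemma 6(a) gives $\log\mathbb E\Lambda^2=O(n^{-1/2})$. So the power, averaged over orderings, is at most $\tau+o(1)$. $\square$

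## Supplementary material: proofs of the lemmas

**Proof of Lemma 1.** The columns of $A^*$ are independent. Two different entries of column $j$ have mean $\bar q_j$ and covariance
$$-\frac1{r_j(r_j-1)}\sum_{i\in S_j}(p_{ij}-\bar q_j)^2 .$$
Their correlation $\gamma_j$ therefore satisfies $|\gamma_j|\le1/(r_j-1)$.

Discard the columns with $\bar q_j\in\{0,1\}$. Expand $f_i-\mathbb Ef_i$ in products of the standardized entries of row $i$, indexed by nonempty sets $\mathcal T$ of columns. Products with different index sets are uncorrelated, even across rows. For fixed $\mathcal T$, the covariance matrix across rows has unit diagonal and off-diagonal entries $\prod_{j\in\mathcal T}\gamma_j$. Its order is at most $r_j$ for each $j\in\mathcal T$, so its operator norm is at most $2$. Summing over $\mathcal T$ proves the lemma. $\square$

**Proof of Lemma 2.** Put $z=e^a-1$. Then $\xi_j=v_jz/(1+q_jz)$. All $\xi_j$ have the same sign, and $|\xi_j|\le q_j|z|$. If $z<0$, then $|x|\ge\kappa\lambda|z|$. If $z>0$, then
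$$
\xi_j\le\frac{q_{\max}z}{1+q_{\max}z},\qquad x\ge\frac{\kappa\lambda z}{1+q_{\max}z}.
$$
In both cases $\max_j|\xi_j|\le\theta|x|/\kappa$, which gives the first claim.

If $0<x\le\kappa/(2\theta)$, the display forces $q_{\max}z\le1$. So $|z|\le2|x|/(\kappa\lambda)$ whenever $\lambda+x$ is moderate, and the bound on $|\xi_j|$ follows. Finally, $|\xi_j-v_jz|=q_j|z\xi_j|\le q_jz^2$. Summing gives $|x-vz|\le\lambda z^2$, and these two bounds give the last claim. $\square$

**Proof of Lemma 3.** (a) Since $\psi(a)\le\lambda(e^a-1)$,
$$J(t)\ge t\log(t/\lambda)-t+\lambda\ge\zeta(t)^2 .$$
The last step uses $\log(t/\lambda)\ge2(1-\sqrt{\lambda/t})$. The same calculation and Chernoff's bound give the claim for $Y$.

(b) For $0<t<n$, let $a(t)=J'(t)$ be the parameter under which $D$ has mean $t$. We claim that, for moderate $t>0$,
$$
\sqrt t\,|a(t)|\le C\{1+\zeta(t)\}^{3/2}. \tag{11}
$$
Lemma 2 gives $|e^{a(t)}-1|\le2|t-\lambda|/(\kappa\lambda)$. There are three cases.

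- If $(1-\kappa/4)\lambda\le t\le4\lambda$, then $|a(t)|\le C|t-\lambda|/\lambda\le C\zeta(t)/\sqrt t$.
- If $t>4\lambda$, then $\sqrt t\le2\zeta(t)$ and $0<a(t)\le\log\{1+C\zeta(t)^2\}$.
- If $t<(1-\kappa/4)\lambda$, then $\sqrt\lambda\le C\zeta(t)$. Also $t\le e^{a(t)}\lambda/\kappa$, so $|a(t)|\le\log\{\lambda/(\kappa t)\}\le C\sqrt{\lambda/t}$.

This proves (11). Part (b) follows by integrating $\frac d{dy}J(y^2)=2y\,a(y^2)$, since $J$ is continuous at zero. $\square$

**Proof of Lemma 4.** Clearly $|O|\le W$. For $i\in B$ we have $\zeta(m_i)\le1$, so $m_i$ is moderate by (1). Write $e_i=\ell_i+\ell_i'$ as in (2). Lemma 2 gives $\|\ell_i\|\le C|u_i|$, and hence $\|\ell_i'\|\le Cu_i^2$.

It remains to bound $\sum_{i\in B}\ell_i$. We have $|\sum_{i\in B}x_i|=|\sum_{i\in O}x_i|\le\sqrt\lambda\,W$. By Lemma 2, $|\sum_{i\in B}\xi_{ij}|\le Cq_jW/\sqrt\lambda$. Therefore $\|\sum_{i\in B}\ell_i\|\le CW$. $\square$

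**Proof of Lemma 5.** (a) For $k=0$ we have $L_a(0)=e^{J(0)}P_a(D=0)$. Let $k\ge1$ and $b=a(k)$. Take $I=[k,k+2\sqrt k]$ if $a\ge0$, and $I=[k-2\sqrt k,k]$ otherwise.

A sum of independent Bernoulli variables with integer mean $k$ has median $k$ (Jogdeo and Samuels, 1968). With Chebyshev's inequality, this gives $P_b(D\in I)\ge1/4$. Changing measure,
$$Q(D\in I)\ge\tfrac14e^{-J(k)-2|b|\sqrt k}.$$
On $\{D\in I\}$ we have $L_a(D)\ge L_a(k)$ and $|\sqrt D-\sqrt k|\le2$. Thus $L_a(k)\le P_a(|\sqrt D-\sqrt k|\le2)/Q(D\in I)$, and (11) completes the proof.

(b) Let $b=a(t)$ and $p_j=\mu(b+\beta_j)$. Then $1\{D\in I\}\le e^{-J(t)/2}\sqrt{L_b}$. The function $\sqrt{L_b}$ is a product over entries. Its $j$th factor has second moment one and mean
$$s_j=\sqrt{p_jq_j}+\sqrt{(1-p_j)(1-q_j)}\le1-\tfrac12(\sqrt{p_j}-\sqrt{q_j})^2 .$$
Consequently,
$$
\|\mathcal E\sqrt{L_b}\|^2=\prod_j(1-\varepsilon'+\varepsilon's_j^2)\le\exp\Big\{-\frac{\varepsilon'}2\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\Big\}\le e^{-\varepsilon'\zeta(t)^2/2}.
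$$
The last step is the triangle inequality in $\mathbb R^n$. $\square$

**Proof of Lemma 6.** For a uniform permutation $\pi$,
$$\mathbb E\Lambda^2=\mathbb E\prod_i\langle h_i,h_{\pi(i)}\rangle=\frac1{N!}\operatorname{perm}(\langle h_i,h_k\rangle).$$

(a) Carlen, Lieb and Loss (2006) proved that the permanent of an $N\times N$ matrix is at most $N!N^{-N/2}$ times the product of the Euclidean norms of its rows. With $e_i=h_i-1$, this gives
$$
\mathbb E\Lambda^2\le\prod_i\Big\{1+\frac2N\Big\langle e_i,\sum_ke_k\Big\rangle+\frac1N\|e_i\|^2\sum_k\|e_k\|^2\Big\}^{1/2}.
$$
Now use $1+y\le e^y$.

(b) Put $b_{ik}=\langle h_i,h_k\rangle\ge0$ for $i,k\in O$, and $b_{ik}=0$ otherwise. Then $\langle h_i,h_k\rangle\le1+b_{ik}$ for all $i,k$. By (10),
$$\mathbb E\Lambda^2\le\exp\Big\{\frac eN\sum_{i,k}b_{ik}\Big\}=\exp\Big\{\frac eN\Big\|\sum_{i\in O}h_i\Big\|^2\Big\}.\qquad\square$$
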